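# The Optimal Rate Exponent of the Diagonal Gradient Scheme with Prescribed Parameters under Quadratic Growth

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how much the gradient method with exterior penalization can be accelerated by positive step sizes and penalization parameters fixed in advance. The objective and the penalty are convex with Lipschitz gradients, and the penalty has quadratic growth. The error is the absolute objective gap plus the distance to the feasible set, and it must be bounded along the whole sequence. The known rates have exponent at most $1/2$. We prove that the supremum of the attainable exponents is $p/(p+1)=0.5597\ldots$, where $p=\log_2(1+\sqrt2)$. The lower bound holds for a linear objective and the squared distance penalty. We also find the optimal exponent under every polynomial restriction on the product of the two parameters.

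**Keywords** Convex optimization · Exterior penalization · Lower bounds · Step size selection

## 1 Introduction

This paper studies the speed of the *diagonal gradient scheme* (DGS) of Peypouquet [1], an explicit discretization of the dynamics of Attouch and Czarnecki [2]. The scheme minimizes $\Phi$ over $\operatorname{argmin}\Psi$ by taking gradient steps of size $\lambda_n$ on $\Phi+\beta_n\Psi$. Its convergence is proved in [1] under hypotheses that keep $\lambda_n\beta_n$ bounded. That paper gives explicit parameters for penalties with quadratic growth, and suggests that step size selection can accelerate the method.

Our main result measures this acceleration when the parameters are prescribed and the penalty has quadratic growth. Suitable long steps give the error $O(n^{-0.5597\ldots}\log^2n)$ and preserve weak convergence. No choice of positive parameters guarantees a larger exponent along the whole sequence.

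The closest rates we know of are the following. For affine constraints, Li, Fang and Lin [3] obtain $O(n^{-1/2})$, and $O(n^{-1})$ if $\Phi$ is strongly convex. Under quadratic growth, Boţ, Chenchene, Csetnek and Hulett [4] obtain every exponent below $1/2$. Both papers double their exponents by adding inertia. Our lower bound shows that parameter selection cannot replace inertia.

We build on recent work on the unconstrained gradient method. The upper bound uses the silver steps of Altschuler and Parrilo [5], the concatenation rule of [6, 7], and the idea of appending blocks of increasing length from [8]. Lower bounds for prescribed steps appear in [9–12]. In particular, Ye and Liu [11] show that the exponent $2p/(p+1)$ of [8] is optimal. The idea of passing an overshoot along a chain of local functions, while bending the gradient along a circular arc, comes from their work.

These lower bounds do not give ours, whose exponent is half of theirs. With $\Phi=0$, quadratic growth even permits linear convergence. The new difficulty is the second parameter: it makes the effective step along the constraint depend on the problem that is being constructed. We show that any error bound ties the effective steps to $(\lambda_n)$, and we remove the remaining dependence by a shooting argument on the actual iterates.

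Section 2 states the main result and proves the lower bound. Section 3 constructs the accelerated parameters. Section 4 contains examples.

## 2 The Algorithm and Its Optimal Rate

### 2.1 Preliminaries, Hypotheses and Main Result

Let $\Phi$ and $\Psi$ be differentiable convex functions on a real Hilbert space $H$, with $\min\Psi=0$. Write $C=\operatorname{argmin}\Psi$, $\mathcal S=\operatorname{argmin}_C\Phi$ and $\bar\Phi=\inf_C\Phi$. The algorithm is

$$\text{(DGS)}\qquad x^{n+1}=x^n-\lambda_n\big(\nabla\Phi(x^n)+\beta_n\nabla\Psi(x^n)\big),\quad n\ge1,$$

and the error is

$$E(x)=|\Phi(x)-\bar\Phi|+\operatorname{dist}(x,C).$$

For $\theta\in[0,\infty]$, consider the following hypotheses.

**H:** $\mathcal S\neq\emptyset$, both gradients are $1$-Lipschitz, and $\Psi\ge\frac a2\operatorname{dist}(\cdot,C)^2$ for some $a>0$.

**P$_\theta$:** The numbers $\lambda_n$ and $\beta_n$ are positive and fixed in advance, and $\lambda_n\beta_n=O(n^\theta)$. The last condition is void if $\theta=\infty$.

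Other Lipschitz constants are covered by rescaling. The parameters of [1, Sect. 3.2, (8)] satisfy **P$_0$**. Set

$$\rho=1+\sqrt2,\qquad \nu=\frac1{\log_2\rho}=0.7864\ldots,\qquad \gamma(\theta)=\min\left\{\frac{1+(1-\nu)\theta}2,\ \frac1{1+\nu}\right\}.$$

Thus $\gamma(0)=1/2$ and $\gamma(\infty)=0.5597\ldots$

**Theorem 2.1** *Let $\theta\in[0,\infty]$.*

(i) *For all parameters satisfying* **P$_\theta$**, *there is a problem on $\ell^2$ satisfying* **H**, *with $\Phi$ linear and $\Psi=\frac12\operatorname{dist}(\cdot,C)^2$, such that the iterates starting from $x^1=0$ satisfy*
$$\limsup_{n\to\infty}n^\gamma E(x^n)=\infty\quad\text{for every }\gamma>\gamma(\theta).$$

(ii) *There are parameters satisfying* **P$_\theta$** *such that, for every problem satisfying* **H** *and every $x^1$, the iterates converge weakly to a point of $\mathcal S$ and*
$$E(x^n)=O\big(n^{-\gamma(\theta)}\log^2n\big).$$

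In the rest of this section we fix the parameters and prove (i).

### 2.2 Creating and Transferring an Overshoot

A *test problem* is given by a closed convex set $C\subset\mathbf R^j\times\mathbf R$, with $\Phi(t,y)=-y$, $\Psi=\frac12\operatorname{dist}(\cdot,C)^2$ and $x^1=0$. We require that it have a solution of norm at most $1$. Let $\mathcal E_k$ be the supremum of $E(x^k)$ over all test problems, and put

$$U_k=1+\sum_{l<k}\lambda_l.$$

Throughout this subsection, $n$ and $s>0$ are such that $\mathcal E_l\le s$ for all $l\ge n$.

We mostly use sets $C=\{(t,y):y+g(t)\le0\}$, with $g$ convex and finite. If $x^l=(t^l,y^l)\notin C$, then

$$x^l-P_Cx^l=\eta_l(G^l,1),\qquad \eta_l>0,\qquad G^l\in\partial g(t^l-\eta_lG^l).\tag{1}$$

By monotonicity of $\partial g$, the inclusion determines $G^l$ from $t^l$ and $\eta_l$. If $x^l\in C$, set $\eta_l=0$ and $G^l=0$. With the *effective step* $h_l=\lambda_l\beta_l\eta_l$, the algorithm reads

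$$t^{l+1}=t^l-h_lG^l,\qquad y^{l+1}=y^l+\lambda_l-h_l.$$

For $l\ge n$, the height $y^l$ is within $s$ of its optimal value. Hence every test problem of this form satisfies

$$\eta_i\le s\quad\text{and}\quad\Big|\sum_{l=i}^{i'}(h_l-\lambda_l)\Big|\le2s\qquad(n\le i\le i').\tag{2}$$

An *overshoot of size $d>0$ at time $k\ge n$* consists of such a test problem, with $g$ defined on some $\mathbf R^j$, and a threshold $z$ with the following properties:

- (a) The coordinate $t_j$ is at most $z$ at $P_Cx^1,\dots,P_Cx^k$ and at some solution of norm at most $1$.
- (b) $t_j^{k+1}\ge z+d$.
- (c) Replacing the last coordinate of $t^{k+1}$ by any number $\ge z$ gives a minimizer of $g$.

**Lemma 2.1** *The following statements hold.*

(i) *$\mathcal E_k\ge1/(16U_k)$ for every $k$.*

(ii) *Every overshoot has size at most $s$.*

(iii) *If $k\ge n$ and $\lambda_k>2s$, there is an overshoot of size $(\lambda_k-2s)/U_k$ at time $k$.*

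*In particular, $\lambda_k\le3sU_k$ for $k\ge n$.*

*Proof* For (ii), intersect $C$ with $\{t_j\le z\}$. By (a), this gives a test problem with the same iterates up to $x^{k+1}$. That iterate is at distance at least $d$ from the new set.

For the other statements, take $g(t)=-v\min\{t,z_0\}$ on $\mathbf R$, with $v>0$. A solution is $(z_0,vz_0)$. Projection onto the half-plane $\{y\le vt\}$ preserves $t+vy$ and gives a point of height at most $v(t+vy)/(1+v^2)$. It therefore coincides with $P_C$ when $t+vy\le(1+v^2)z_0$. As long as the preceding iterates satisfy this inequality,

$$t^l+vy^l=v(U_l-1).\tag{3}$$

For (i), choose $z_0=1/2$ and $v=1/(4U_k)$. The height of $P_Cx^k$ is at most $v/4$, while the optimal height is $v/2$. Thus $E(x^k)\ge v/4$.

For (iii), choose $v=1/U_k$ and $z_0=v(U_k-1)/(1+v^2)$. This is a test problem, and (3) holds for $l\le k+1$. Since $|y^l-vz_0|\le s$ for $l\ge n$, we obtain

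$$t^k\le z_0+vs,\qquad t^{k+1}\ge z_0+v(\lambda_k-s).$$

The sequence $(t^l)$ is nondecreasing, and the projections of the infeasible iterates up to time $k$ have $t\le z_0$. So (a)–(c) hold with $z=z_0+vs$. □

The next lemma carries an overshoot forward to a later long step.

**Lemma 2.2** *Let $0<\varepsilon\le\delta\le1/10$ and $Q=6\varepsilon^{-1}(\varepsilon\delta)^{-2/\delta}$. Suppose there is an overshoot of size $d$ at time $k$. Let $k'>k$ satisfy $\lambda:=\lambda_{k'}\ge Qs$, and put $\sigma=\sum_{k<l<k'}\lambda_l$. Then there is an overshoot at time $k'$ of size*

$$\frac{(1-5\delta)\lambda}{\sigma+3\varepsilon\lambda+Qs}\,d.$$

*Proof* **Step 1: a family of problems.** Put

$$Y_0=2s(\varepsilon\delta)^{-2/\delta},\qquad v=\frac d{\sigma+3\varepsilon\lambda+Qs},\qquad\bar\xi=\sigma+2Y_0,\qquad m=3\varepsilon\lambda+\frac{Y_0}\varepsilon.$$

Then $Qs=3Y_0/\varepsilon$ and $\bar\xi+m\le d/v$. Add a coordinate $t_{j+1}$. For $\xi\in[0,\bar\xi]$, use the variables

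$$X=\xi+\frac{t_j-t_j^{k+1}}v,\qquad Y=Y_0-\frac{t_{j+1}}v,$$

where $t^{k+1}$ is the iterate of the given problem. By (b),

$$t_j\le z\ \Rightarrow\ X\le-m,\qquad\qquad X\ge-m\ \Rightarrow\ t_j\ge z.\tag{4}$$

Let $\mathcal K$ be the arc of unit vectors $c\in\mathbf R^2$ with $c_1\ge\varepsilon$ and $c_2\ge\delta$. Define

$$g_\xi=g+v^2F(X,Y),\qquad F(X,Y)=\max\Big\{0,\ \max_{c\in\mathcal K}\big[c_1X+(c_2-\delta)Y\big]\Big\}.$$

Since $\varepsilon m\ge Y_0$, the added term vanishes when $t_j\le z$ and $t_{j+1}=0$. The new feasible set is contained in the cylinder over the old one. By (a), it contains the old solution and the old projections, extended by $t_{j+1}=0$. Hence $g_\xi$ defines a test problem with the same iterates up to time $k+1$.

In particular, (2) holds for every $\xi$, and $(X^{k+1},Y^{k+1})=(\xi,Y_0)$. The feasible set depends continuously on $\xi$ in the Hausdorff distance, so each iterate is continuous in $\xi$.

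**Step 2: the motion in the plane.** Let $\chi=1-\delta/2$, and let $\mathcal R$ be the region defined by $X\ge3\varepsilon Y$ and

$$0<Y\le Y_0,\qquad Y\ge Y_0\min\Big\{1,\Big(\frac{\delta X}{2Y_0}\Big)^\chi\Big\}.\tag{5}$$

On $\mathcal R$ we have $Y/Y_0\ge(\varepsilon\delta Y/Y_0)^\chi$, which gives $Y\ge2s$. In particular, $\mathcal R$ is closed.

Consider an iterate after time $k$ with $(X,Y)\in\mathcal R$, whose first $j-1$ coordinates are those of $t^{k+1}$. If $\eta=0$, then $t$ does not move. Otherwise $0<\eta\le s$. Put $r=\|(X,Y+\delta\eta)\|$, so that $2\eta\le Y\le r\le X+2Y$ and $X/r\ge\varepsilon$. Define $c\in\mathcal K$ by

$$c=\frac{(X,Y+\delta\eta)}r\quad\text{if }Y+\delta\eta\ge\delta r,\qquad c=\big(\sqrt{1-\delta^2},\delta\big)\quad\text{otherwise}.$$

We claim that $G=v(0,\dots,0,c_1,\delta-c_2)$ satisfies the inclusion in (1). The point $t-\eta G$ has planar coordinates $(X,Y+\delta\eta)-\eta c$. In the first case, this vector equals $(r-\eta)c$. In the second, its polar angle lies between $0$ and that of $c$. In both cases its coordinates are positive and $c$ attains the maximum defining $F$. Moreover, $g$ is minimal there, by (4) and (c). This proves the claim.

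Consequently, the first $j-1$ coordinates stay fixed, and the next iterate has

$$X'=X-hc_1,\qquad Y'=Y-h(c_2-\delta)\le Y.\tag{6}$$

We now show that

$$X'\ge0\quad\Longrightarrow\quad(X',Y')\text{ satisfies (5) and }X'/Y'\le X/Y.\tag{7}$$

This is clear in the second case, where $Y'=Y$. In the first case, $X'\ge0$ means that $u=h/r\le1$. Then

$$X'=(1-u)X,\qquad Y'=(1-u)Y+\delta u(r-\eta)\ge(1-\chi u)Y>0.$$

We also have $X\le r\le2Y_0/\delta$, so the minimum in (5) equals its second term. Now (7) follows from $1-\chi u\ge(1-u)^\chi\ge1-u$.

**Step 3: shooting.** Let $I$ be the set of $\xi\in[0,\bar\xi]$ such that $X^l>3\varepsilon Y^l>0$ for all $k<l\le k'$. This set is relatively open. For $\xi\in I$, Step 2 shows inductively that all these states lie in $\mathcal R$. Moreover, $\bar\xi\in I$: by (2), (6) and (7), we have inductively $X^l\ge\bar\xi-\sigma-2s\ge Y_0$ and $0<Y^l\le Y_0$.

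Take $\xi=\inf I$. By continuity, the states still lie in $\mathcal R$. In particular $\xi\ge3\varepsilon Y_0>0$, so $\xi\notin I$ by openness. Hence $X^l=3\varepsilon Y^l$ for some $l$. By (7), equality also holds at $l=k'$.

**Step 4: the long step.** At time $k'$ we have $|h-\lambda|\le2s$, so $\eta>0$. We are in the first case of Step 2, with $c_1\le3\varepsilon$, $c_2\ge1-3\varepsilon$ and $r\le3Y_0\le h$. Therefore

$$-m\le-3\varepsilon h\le X'\le0,\qquad -Y'\ge(1-4\delta)(\lambda-2s)-Y_0\ge(1-5\delta)\lambda.$$

Take the threshold $vY_0$ for $t_{j+1}$, which corresponds to $Y=0$. Property (a) holds because the solution and all the projections considered have $Y>0$. Property (b) holds with size $(1-5\delta)\lambda v$. Property (c) follows from (4), from (c) for $g$, and from the fact that $F=0$ when $X,Y\le0$. □

### 2.3 Selecting the Long Steps

Lemma 2.2 leaves us free to decide which steps receive the overshoot. The following two lemmas make this choice. They concern the joining rule of [6, 7], and we include proofs for completeness.

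**Lemma 2.3** *Let $0<\mu<\nu$. For every $\kappa<1$ sufficiently close to $1$, and all $A,B>0$ and $w\ge0$,*

$$\kappa w(A+B+w)\le AB\quad\Longrightarrow\quad(A+B+w)^\mu\le A^\mu+B^\mu.$$

*Proof* Normalize so that $A+B+w=1$ and $A\le B$. We first treat $\kappa=1$ and $\mu=\nu$. The hypothesis becomes $B\ge(1-A)/(1+A)$. Since $\rho^\nu=2$, the conclusion is clear for $A\ge1/\rho$.

On $(0,1/\rho]$, the derivative of $\varphi(A)=A^\nu+\big(\frac{1-A}{1+A}\big)^\nu$ has the sign of

$$\psi(A)=(1-\nu)\log\frac{1-A}A+(1+\nu)\log(1+A)-\log2.$$

In turn, $\psi'$ has the sign of $(1+\nu)A(1-A)-(1-\nu)(1+A)$. This concave quadratic is negative at $0$ and positive at $1/\rho$. Thus $\psi$ decreases from $+\infty$ and then increases to $\psi(1/\rho)=0$. It follows that $\varphi$ first increases and then decreases. Since $\varphi(0)=\varphi(1/\rho)=1$, we obtain $A^\nu+B^\nu\ge1$.

Now suppose the lemma fails along a sequence $\kappa\to1$. For $\kappa\ge1/2$ we have $B\ge1-3A$, so the counterexamples satisfy $A^\mu<1-B^\mu\le3A$. Hence $A$ stays away from $0$. At a cluster point we get the contradiction $1\le A^\nu+B^\nu<A^\mu+B^\mu\le1$. □

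Consider a list $b_0,w_1,b_1,\dots,w_m,b_m$, with $b_i>0$ and $w_i\ge0$. Removing the entries $w_i$ with $i\in J$ splits it into blocks, with sums $A_0,\dots,A_{|J|}$. Define

$$Z(J)=\frac{A_0\cdots A_{|J|}}{\prod_{i\in J}\kappa w_i}\in(0,\infty].$$

**Lemma 2.4** *With $\mu$ and $\kappa$ as in Lemma 2.3, we have $\min_JZ(J)^\mu\le\sum_ib_i^\mu$.*

*Proof* Adding $i$ to $J$ multiplies $Z$ by $AB/(\kappa w_i(A+B+w_i))$, where $A$ and $B$ are the sums of the two new blocks. This factor is strictly increasing in $A$ and $B$. For sets on which $Z$ is finite, it follows that

$$Z(J\cup J')\,Z(J\cap J')\le Z(J)\,Z(J'),\tag{8}$$

with strict inequality if $J$ and $J'$ are nonempty and disjoint. In particular, an intersection of minimizers is a minimizer.

Call $w$ *irreducible* if $\emptyset$ is a minimizer. First maximize the continuous function $\min_JZ(J)$ over the vectors $w'$ with $0\le w'\le w$. At a maximum, no index belongs to all minimizers, since decreasing that entry would increase the minimum. So this maximum is attained at an irreducible vector. It therefore suffices to bound the total sum $T=Z(\emptyset)$ for irreducible vectors. We use induction on $m$, the case $m=0$ being trivial.

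The irreducible vectors form a closed set. This set is bounded, because $Z(\{i\})\ge T$ bounds $\kappa w_i$ by the sum of the preceding entries. Choose an irreducible vector that maximizes $T$. It has a nonempty minimizer, since otherwise we could increase an entry.

Let $J_0$ be a minimal nonempty minimizer. By (8), every nonempty minimizer meets $J_0$, and therefore contains it. Suppose $J_0$ has two indices. Move the two corresponding entries slightly apart, keeping their sum fixed. This preserves $T$ and decreases their product, so $\emptyset$ becomes the only minimizer. We have just seen that this is impossible at a maximum of $T$.

Thus $J_0=\{i\}$, and $\kappa w_iT=AB$, where $A$ and $B$ are the sums on either side of $w_i$. Both sides are irreducible, for otherwise some superset of $\{i\}$ would have $Z<T$. Lemma 2.3 and the induction hypothesis give $T^\mu\le A^\mu+B^\mu\le\sum_ib_i^\mu$. □

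**Proposition 2.1** *For each $\mu'\in(0,\nu)$ there is a constant $K'$, depending only on $\mu'$, with the following property. Suppose that $\mathcal E_l\le s$ for $l\ge n$, and that $\lambda_l\le sR$ for $n\le l<2n$, where $R\ge1$. Then*

$$U_{2n}-U_n\le K's\big(nR^{1-\mu'}+\ell R\big),\qquad\text{where }\ell=1+\log_2U_{2n}.$$

*Proof* Fix $\mu\in(\mu',\nu)$. Choose $\delta\le1/10$ so that Lemma 2.3 holds with $\kappa=1-5\delta$. Then choose $M=1/\varepsilon\ge1/\delta$ so large that

$$81M^{1-\mu}\le M^{1-\mu'}\le M/2.$$

All time indices below lie in $[n,2n)$. Put

$$N(W)=\#\{l:\lambda_l\ge W\},\qquad V(\tau)=\sum_l\min\{\lambda_l,\tau\}=\int_0^\tau N(W)\,dW.$$

We claim that, for $\tau\ge Qs$ and $\tau\le W\le M\tau$,

$$N(W)\le\ell+16\,V(\tau)\,\tau^{\mu-1}W^{-\mu}.\tag{9}$$

Let $k_1<\dots<k_N$ be the indices with $\lambda_l\ge W$. We may assume $N\ge2$. Between $k_i$ and $k_{i+1}$, form a list as in Lemma 2.4. Its entries $w$ are the steps in $[\tau,W)$. Each entry $b$ is $4\tau$ plus the sum of the intervening, possibly empty, run of steps smaller than $\tau$.

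For a step $\lambda\ge\tau$, the factor in Lemma 2.2 is increasing in $\lambda$, so it is at least $\kappa\min\{\lambda,W\}/(\sigma+4\tau)$. Transfer an overshoot from $k_i$ to $k_{i+1}$ through the steps of a minimizing set $J$. This multiplies its size by at least $\kappa W/Z_i$, where $Z_i=\min_JZ(J)$.

All the entries $b$ are at least $\tau$, and their total over all the lists is at most $4V(\tau)$. Lemma 2.4 gives

$$\sum_{i<N}Z_i^\mu\le4V(\tau)\tau^{\mu-1}.$$

Suppose (9) fails. Then the arithmetic mean of the $Z_i^\mu$ is at most $W^\mu/4$, so the geometric mean of the $Z_i$ is at most $W/4$. Since $\kappa\ge1/2$, the transfers from $k_1$ to $k_N$ multiply the size by at least $2^{N-1}$. By Lemma 2.1, we can start with size at least $s/U_{2n}$, and we must end with size at most $s$. Hence $N\le\ell$, a contradiction. This proves (9).

Integrating (9) and using $1-\mu>1/5$, we obtain

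$$V(M\tau)\le M^{1-\mu'}V(\tau)+\ell M\tau.$$

Let $\tau_i=QsM^i$. Since $V(\tau_0)\le nQs$, induction gives $V(\tau_i)\le nQsM^{i(1-\mu')}+2\ell\tau_i$. Take the least $i$ with $M^i\ge R$. Then $V(\tau_i)=U_{2n}-U_n$, and the result follows with $K'=2QM$. □

We can now prove the lower bound.

*Proof of Theorem 2.1(i)* We first show that $(n^\gamma\mathcal E_n)$ is unbounded for every $\gamma\in(\gamma(\theta),1)$. Suppose instead that $\mathcal E_n\le Kn^{-\gamma}$ for all $n$. For each $n$, we apply the preceding results with $s=Kn^{-\gamma}$. Lemma 2.1 gives

$$U_n\ge\frac{n^\gamma}{16K},\qquad U_{n+1}\le(1+3Kn^{-\gamma})U_n.\tag{10}$$

Hence $\log U_n=O(n^{1-\gamma})$. Since $\gamma>1/2$, we have $\ell s\to0$.

Proposition 2.1 with $R=3U_{2n}$, followed by division by $U_{2n}^{1-\mu'}$, yields

$$(1-o(1))\,U_{2n}^{\mu'}\le U_n^{\mu'}+O(n^{1-\gamma}).$$

Thus $U_n^{\mu'}=O(n^{1-\gamma})$ along the powers of $2$. Comparing with (10) and letting $\mu'\to\nu$, we get $\gamma\le1/(1+\nu)$.

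If $\theta<\infty$, then (2) also gives

$$\lambda_l\le h_l+2s\le(\lambda_l\beta_l+2)s\qquad(l\ge n).\tag{11}$$

We may therefore choose $R\le3U_{2n}$ with $R=O(n^\theta)$, which leads to

$$(1-o(1))\,U_{2n}\le U_n+O\big(n^{1-\gamma+\theta(1-\mu')}\big).$$

The same comparison gives $2\gamma\le1+\theta(1-\nu)$. So $\gamma\le\gamma(\theta)$, a contradiction.

It remains to produce a single problem. Choose $\gamma_i\downarrow\gamma(\theta)$, times $n_i\to\infty$, and test problems whose errors at time $n_i$ are at least $8^in_i^{-\gamma_i}$. Denote their feasible sets by $C_i$. In the Hilbert sum of their spaces, let $C$ be the product of the sets $2^{-i}C_i$, and let $\Phi=-\sum_{i\ge1}2^{-i}y_i$. This problem has a solution. The $i$-th block of its iterates is $2^{-i}$ times the iterate of the $i$-th test problem.

At a given time, let $u_i$ and $d_i$ be the signed objective gap and the distance to $C_i$ in the $i$-th test problem. Since $u_i\ge-d_i$, we have $u_i+2d_i\ge\frac12(|u_i|+d_i)$. By the Cauchy–Schwarz inequality,

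$$2E(x^n)\ge\sum_i4^{-i}(u_i+2d_i).$$

Hence $E(x^{n_i})\ge2^{i-2}n_i^{-\gamma_i}$, as required. □

## 3 Implementation with Long Steps

We first describe a step size sequence for a single function. We then restart it each time the penalization parameter doubles.

### 3.1 Steps for a Fixed Function

Let $f$ be convex with a $1$-Lipschitz gradient. A *word* $(h_0,\dots,h_{N-1})$ of positive numbers generates iterates $x_{i+1}=x_i-h_ig_i$, where $g_i=\nabla f(x_i)$. Its *weight* is $A=1+\sum_ih_i$. Following [7], we call the word *primitive* if, for every such $f$ and every $x_0$,

$$2\sum_ih_i\big(f(x_i)-f(x_N)\big)\ge\sum_ih_i(h_i-1)\|g_i\|^2+A(A-1)\|g_N\|^2.\tag{12}$$

For $z\in H$, write $z^+=z-\nabla f(z)$ and $f_z=f(z)-\frac12\|\nabla f(z)\|^2$. The standard inequality

$$f(z)\ge f(x)+\langle\nabla f(x),z-x\rangle+\tfrac12\|\nabla f(z)-\nabla f(x)\|^2\tag{13}$$

implies

$$\|x_{i+1}-z^+\|^2\le\|x_i-z^+\|^2-2h_i\big(f(x_i)-f_z\big)+h_i(h_i-1)\|g_i\|^2.\tag{14}$$

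Summing over a primitive word, we get

$$2(A-1)\big(f(x_N)-f_z\big)+A(A-1)\|g_N\|^2+\|x_N-z^+\|^2\le\|x_0-z^+\|^2.\tag{15}$$

The *join* of two words with weights $A$ and $B$ inserts between them the step $1+w$, where $w>0$ solves $w(A+B+w)=AB$. Its weight is $T=A+B+w$, and $w<\min\{A,B\}$. The next result is the concatenation lemma of [6, 7], together with an inequality that we shall need.

**Lemma 3.1** *The join of two primitive words is primitive. Let $x$ and $x'$ be the iterates at the end of the first word and of the join, with gradients $g$ and $g'$. Then*

$$2f(x')+(T-1)\|g'\|^2\le2f(x)+(A-1)\|g\|^2.\tag{16}$$

*Proof* The second word starts at $x-(1+w)g$. Add the following four inequalities:

- (15) for the second word, with $z=x$;
- (15) for the second word, with $z=x'$;
- (13) with $f(x)$ on the left, based at $x'$;
- $w$ times (13) with $f(x')$ on the left, based at $x$.

Give the first two the factor $1/2$. The terms containing $x'-x$ and $\langle g,g'\rangle$ cancel, leaving

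$$2(B-w)\big(f(x)-f(x')\big)\ge(B-w-2w^2)\|g\|^2+(2B^2-B+w)\|g'\|^2.$$

The equation for $w$ gives $(A-w)(B-w)=2w^2$ and $(T+B)(B-w)=2B^2$. Therefore

$$2\big(f(x)-f(x')\big)\ge(1+w-A)\|g\|^2+(T+B-1)\|g'\|^2,$$

which implies (16). Multiplying this by $A+w$ and adding (12) for each of the two words gives (12) for the join. □

Let $\pi_0$ be the empty word, and let $\pi_{m+1}$ be the join of $\pi_m$ with itself. These are the silver words of [5]. The word $\pi_m$ is primitive, with length $2^m-1$ and weight $\rho^m$.

As in [8], we append silver words one after another. Call a word *tempered* if it is built from the empty word by repeatedly joining, on the right, a word $\pi_m$ for which $\rho^{2m}$ does not exceed the current weight.

**Lemma 3.2** *Suppose $f\ge0$. All the iterates generated by a tempered word of weight $W$ satisfy*

$$f(x_i)\le25f(x_0),\qquad\|x_i-x_0\|\le6\sqrt{2Wf(x_0)}.$$

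*Proof* Suppose a word of weight $A$ has produced the point $x$, with gradient $g$, and that we join $\pi_m$, of weight $B\le\sqrt A$. Iterating (16) and using $\|g\|^2\le2f(x)$, we find

$$f(x)\le f(x_0),\qquad B^2\|g\|^2\le A\|g\|^2\le2f(x_0).\tag{17}$$

Let $D$ be the largest value of $\|x_i-x^+\|$ during $\pi_m$. The initial value is $w\|g\|$. By convexity, $2(f_x-f(x_i))\le\|g\|^2+2D\|g\|$ during $\pi_m$.

By induction, every prefix of $\pi_m$ is a concatenation of words $\pi_k$ with $k\ge1$, each possibly followed by the step $h=1+(\sqrt2-1)\rho^k\le\rho^k$. Apply (15) to these words and (14) to these steps, with $z=x$. The gradient term in (15) absorbs the one in (14), and so

$$D^2\le w^2\|g\|^2+B\big(\|g\|^2+2D\|g\|\big).$$

Thus $D\le3B\|g\|$ and $\|x_i-x\|\le4B\|g\|$. By smoothness and (17),

$$f(x_i)\le f(x)+12B^2\|g\|^2\le25f(x_0).$$

Finally, (15) with $z=x_0$ gives $\|x-x_0^+\|^2\le2Af(x_0)$. The second bound follows from the triangle inequality and (17). □

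### 3.2 The Parameters and Their Analysis

The algorithm proceeds in stages $j=1,2,\dots$ Throughout stage $j$, take $\beta_n=2^j$ and $\lambda_n=h/(1+2^j)$, where $h$ runs through a tempered word built as follows.

Start with the empty word. If the current weight is $A$ and the current iteration number is $n$, join $\pi_m$ for the largest $m$ such that

$$\rho^m\le\min\{\sqrt A,\ n^\theta\},$$

omitting $n^\theta$ if $\theta=\infty$. End the stage as soon as the weight reaches $W_j=4^j/j^2$. The final weight is at most $3W_j$. For finite $\theta$ we have $\lambda_n\beta_n\le2n^\theta$, so **P$_\theta$** holds.

*Proof of Theorem 2.1(ii)* Write $\gamma=\gamma(\theta)$. We first count the iterations. Joining a word of weight $B$ takes $B^\nu$ steps and increases the weight by an amount between $B$ and $2B$. The number of steps per unit of weight is therefore

$$O\big(A^{(\nu-1)/2}+n^{-\theta(1-\nu)}\big).$$

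In stage $j$, the joins that begin before time $2^{j/\gamma}$ take $O(2^{j/\gamma})$ steps in total. By the definition of $\gamma$, the others take

$$O\big(2^{j(1+\nu)}+4^j\,2^{-j\theta(1-\nu)/\gamma}\big)=O(2^{j/\gamma})$$

steps. Hence $n=O(2^{j/\gamma})$ throughout stage $j$.

Take $\bar x\in\mathcal S$, and put $P=1+\|\nabla\Phi(\bar x)\|$ and $c=P^2/a$. Optimality of $\bar x$ and quadratic growth give

$$\bar\Phi-\Phi(x)\le P\operatorname{dist}(x,C)\le\frac\beta2\Psi(x)+\frac c\beta\qquad(\beta>0).$$

Consequently, the functions $\Gamma_j=\Phi-\bar\Phi+2^j\Psi+c2^{-j}$ satisfy

$$\Gamma_j\ge2^{j-1}\Psi\ge0,\qquad\Gamma_{j+1}\le3\Gamma_j,\qquad E\le2\Gamma_j+c2^{1-j}.\tag{18}$$

Stage $j$ applies a tempered word to $f_j=\Gamma_j/(1+2^j)$. Let $u_j$ be its starting point, and put $z_j=\bar x-\nabla\Phi(\bar x)/(1+2^j)$. Since $f_j(\bar x)\le c4^{-j}$ and $W_j\ge2$, inequality (15) with $z=\bar x$ gives

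$$W_jf_j(u_{j+1})+\|u_{j+1}-z_j\|^2\le\|u_j-z_j\|^2+\frac{6c}{j^2}.$$

The numbers $\|z_{j+1}-z_j\|$ are summable. It follows that $\|u_j-\bar x\|$ converges and that $W_jf_j(u_{j+1})\to0$. By (18), also $W_jf_j(u_j)\to0$.

Lemma 3.2 and (18) now give $E(x^n)=O(j^22^{-j})$ throughout stage $j$. Together with the iteration count, this is the announced rate.

The same lemma shows that the displacement within stage $j$ tends to $0$. Thus $\|x^n-\bar x\|$ converges for every $\bar x\in\mathcal S$. Since $E(x^n)\to0$, all weak cluster points lie in $\mathcal S$. Opial's lemma [13] gives weak convergence. □

## 4 Examples

### 4.1 The Parameters of the Original Scheme

The family in [1, (8)] has $\beta_n\asymp n^q$ and $\lambda_n\asymp n^{-q}$, with $0<q\le1$. Suppose that $\mathcal E_n=O(n^{-\gamma})$. Lemma 2.1(i) forces $\gamma\le1-q$, and (11) forces $\gamma\le q$. In particular, the exponent $1-q$ obtained in [4] for $1/2<q<1$ cannot be increased in the worst case.

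### 4.2 Strongly Convex Objectives

Strong convexity without a lower bound on the modulus does not improve the worst case. Adding $\frac\alpha2\|x-\bar x\|^2$ to a test problem preserves its solution $\bar x$, and each iterate is continuous as $\alpha\to0$. The supremum of $E(x^n)$ over these problems is thus at least $\mathcal E_n$.

A known modulus does help.

**Proposition 4.1** *Assume* **H**, *and let $\Phi$ be $\alpha$-strongly convex, with $\mathcal S=\{\bar x\}$. Use the parameters of Sect. 3.2 with $\theta=\infty$ and $W_j=1+24(1+2^j)/\alpha$. Then*

$$E(x^n)=O\big(n^{-2/(1+\nu)}\big),\qquad\|x^n-\bar x\|=O\big(n^{-1/(1+\nu)}\big).$$

*Proof* Now $\Gamma_j\ge\frac\alpha2\|\cdot-\bar x\|^2$. Inequality (15) gives

$$\Gamma_j(u_{j+1})\le c2^{-j}+\frac\alpha{48}\|u_j-z_j\|^2\le\frac1{12}\Gamma_j(u_j)+O(2^{-j}).$$

By (18), $\Gamma_j(u_j)=O(2^{-j})$. Lemma 3.2 extends this bound to the whole of stage $j$, during which $n=O(2^{j(1+\nu)/2})$. □

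The exponent $2/(1+\nu)=1.1195\ldots$ exceeds the exponent $1$ obtained in [3] without inertia. We have not proved that it is optimal.

## 5 Concluding Remarks

For prescribed positive parameters and penalties with quadratic growth, we have found the optimal rate exponent of the diagonal gradient scheme. It is $1/2$ when $\lambda_n\beta_n$ is bounded. It increases linearly with the growth exponent allowed for this product, until it reaches $0.5597\ldots$

The lower bound concerns the whole sequence, so it does not exclude faster convergence along selected iterates. It also does not cover parameters chosen from the observed gradients. The sharp subpolynomial factor, and the optimal exponent for a known modulus of strong convexity, are not determined here.
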